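# Faster Procedures for Shortest Routes with a Bounded Number of Node Failures

Claude

*Autonomous unpublished manuscript*

A traveler fixes in advance a sequence of nodes from a source to a sink of a complete network, and skips the nodes that turn out to have failed. Suppose that $n$ nodes are unreliable, that $O(n)$ are reliable, that at most $k$ fail, where $k\ge1$ is fixed, and that failure sets of equal size are equally likely. A procedure of Jaillet minimizes the expected length in $O(n^{k+2})$ steps. It optimizes over *routes*, which may return to a node after sufficiently many moves. We show that over elementary paths the problem is NP-hard already for $k=1$. We then lower the exponent for routes. For nonnegative integer lengths and rational probabilities of $L$ bits, a Las Vegas algorithm finds an optimal route in $O(Ln^{k+2-0.0007})$ expected arithmetic steps. A route within a factor $1+\eta$ of the optimum is found in $O(L^2\eta^{-1}n^{k+2-1/9})$ expected steps. Both savings in the exponent double when $k\ge2$.

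## 1. INTRODUCTION

The Probabilistic Shortest Path Problem (PSPP) is NP-hard in general, but Jaillet [13] gave a polynomial procedure for the case of at most $k$ simultaneous failures. With $n$ unreliable and $m$ reliable nodes, his Theorem 3 states the bound $O(mn^{k+1}+n^{k+2}+m^2)$. This is $O(n^{k+2})$ when $m=O(n)$, and cubic for a single failure. We know of no later improvement.

Two related cubic bounds have recently been broken. Alman and Vassilevska Williams [1] gave a truly subcubic algorithm for the $(\min,+)$ matrix product, and its exponent was improved in [7], among other papers. This accelerates one round of relaxations in Jaillet's auxiliary network, but a shortest path may require many rounds. Jin [15] accelerated the simulation of nondeterministic automata, which is reachability in a layered network whose layers repeat a few matrices. The auxiliary network also repeats one matrix, but it has arc lengths and cycles, and the order in which its parts are visited is unknown.

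In this paper, we compute shortest paths in such networks in polynomially fewer steps than they have arcs, up to a factor equal to the bit length of the data. For every fixed $k\ge1$, for $m=O(n)$, and for polynomially bounded data, this lowers the exponent $k+2$. The improvement is small for exact solutions. It is much larger for approximate solutions and for networks with few distinct lengths.

Section 2 specifies the problem and reduces it to a shortest path problem in a block network. Section 3 solves that problem and ends with our main result, Theorem 3. Section 4 discusses its limits.

## 2. THE PROBABILISTIC SHORTEST PATH PROBLEM

### 2.1. Introduction

The procedure of [13] applies Dijkstra's algorithm to a network whose nodes are short sequences of original nodes. Two points need attention before its running time can be compared with another.

First, an elementary path of the auxiliary network may repeat an original node. For $k=1$, the auxiliary path $(s,(1,2),(2,3),(3,1),t)$ represents $(s,1,2,3,1,t)$. The procedure therefore optimizes over the routes defined below, and so does ours. Theorem 1 shows that no polynomial procedure can insist on elementary paths unless P = NP.

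Second, the construction in [13] for $m>2$ omits a term of the expected length. Restoring it gives the bound $O((m+n)^2n^k)$, which agrees with the stated bound when $m=O(n)$. For larger $m$, it is this corrected bound that we improve. See the remarks after Lemma 1.

### 2.2. Notation and Assumptions

The network is complete and directed. It has $m$ *black* nodes, which never fail and include $s$ and $t$, and $n$ *white* nodes. Put $\nu=m+n$. At most $k$ white nodes fail, and the law is *node invariant*: the probability of a failure set depends only on its size.

Throughout, $k\ge1$ is fixed, $n\ge k+2$, and $m$ is bounded by a fixed polynomial in $n$. The lengths $d(x,y)$ are nonnegative integers, with $d(x,x)=0$. The lengths, and the numerators and denominators of the probabilities of $0,\dots,k$ failures, have at most $L$ bits. An arithmetic operation or a comparison counts as one step.

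A *route* is a sequence $c=(v_0=s,v_1,\dots,v_q=t)$ in which no stretch of at most $k+2$ consecutive entries, all white, contains a repetition. On each instance, the entries that have failed are skipped. We seek a route of minimum expected length $E(c)$.

### 2.3. Properties of Optimal Solutions

#### 2.3.1. The Expected Length of a Given Route

For $0\le r\le k$, let $\alpha_r$, $\beta_r$ and $\gamma_r$ be the probabilities that $r$ given white nodes fail while, respectively, two, one or no other given white nodes are required to work. Let $p_r(x,y)$ be $\alpha_r$, $\beta_r$ or $\gamma_r$ according as two, one or none of $x,y$ are white. As in [13, Theorem 1],

$$E(c)=\sum p_{j-i-1}(v_i,v_j)\,d(v_i,v_j),\tag{1}$$

where the sum is over the pairs $i<j$ separated by at most $k$ entries, all white.

Indeed, the traveler moves directly from entry $i$ to entry $j$ exactly when both work and all entries between them fail. No $k+1$ consecutive entries can fail, since they would be distinct white nodes. For each pair in the sum, the white entries among $v_i,\dots,v_j$ are distinct, which gives the stated probability.

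Expression (1) is additive at black entries, so repeating a black node never helps.

#### 2.3.2. The Complexity of the Problem for Elementary Paths

A similar difficulty is known for the adjacent quadratic shortest path problem [12, 17]. Like Hu and Sotirov [12], we reduce from a two-path problem.

**Theorem 1.** *Let $m=2$, let exactly one white node fail, and let all lengths be $0$ or $1$. Deciding whether some elementary path has expected length $0$ is NP-complete.*

*Proof.* By (1), the expected length is $0$ exactly when every arc from an entry to one of the next two entries has length $0$. In particular, the problem is in NP.

Given a loopless digraph $F$ and distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [9]. Our nodes are the vertices of $F$ and the following *links*, whose tails and heads are pairs (vertex, color):

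- a link from $(u,i)$ to $(v,i)$ for each arc $(u,v)$ of $F$ and each $i\in\{1,2\}$;
- a special link from $(t_1,1)$ to $(s_2,2)$;
- the link $s$, with head $(s_1,1)$ and no tail, and the link $t$, with tail $(t_2,2)$ and no head.

Give length $0$ to the arcs between two vertices, from a vertex to a link whose tail is at that vertex, from a link to the vertex at its head, and from a link $e$ to a link whose tail equals the head of $e$. All other arcs have length $1$. Two disjoint paths of $F$, joined by the special link, give an alternating sequence of links and vertices of expected length $0$.

Conversely, take an elementary path of expected length $0$. It is not $(s,t)$. Suppose that two links $e,e'$ are consecutive, meeting at the vertex $u$. An entry after $e'$ would force the head of $e'$ to be at $u$, and an entry before $e$ would force the tail of $e$ to be at $u$. Neither is possible, since no link has both ends at one vertex. Nor are two vertices consecutive, since the first such pair would follow a link and both would be its head vertex.

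The path therefore alternates, and successive links match head to tail. The color changes only at the special link and the vertices are distinct, so we obtain the two disjoint paths. ■

### 2.4. The Auxiliary Network

A *block network* is a digraph with nonnegative integer lengths and a source from which all nodes are reachable. It is given by a list of *explicit* arcs, one $\nu\times\nu$ matrix $B$, and $K$ node-disjoint *blocks*. Block $j$ consists of $\nu$ row nodes $u_{jx}$ and $\nu$ column nodes $v_{jy}$, with an arc of length $B(x,y)$ from $u_{jx}$ to $v_{jy}$.

**Lemma 1.** *Let $K=n(n-1)\cdots(n-k+1)$. Finding an optimal route reduces, in $O(K\nu^2/n)$ steps, to finding a shortest path in a block network with $K$ blocks, $O(K\nu)$ nodes, $O(K\nu^2/n)$ explicit arcs, and lengths of $O(L+\log n)$ bits. If $d$ takes $\Lambda$ values, then $B$ takes at most $3\Lambda+1$ values.*

*Proof.* The *window* of a prefix of a route is its suffix starting at the last black entry, shortened if necessary to the last $k+1$ entries. A node $y$ may be appended exactly when it is black or absent from the window. The window and $y$ determine the new window and the new terms of (1). Routes thus correspond to walks from $(s)$ to $(t)$ in a network of windows, with length equal to $E(c)$.

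There are $O(mn^{k-1})$ windows with at most $k$ entries. We list their outgoing arcs explicitly.

Every other window has the form $(x,j)$, where $j$ is a sequence of $k$ distinct white nodes, and we take it as the row node $u_{jx}$. Appending $y$ costs $B(x,y)=p_k(x,y)d(x,y)$ plus an amount depending only on $j$ and $y$. The new window also depends only on $j$ and $y$. For $y$ not in $j$, join $v_{jy}$ to that window by an explicit arc whose length is that amount. Rows and columns indexed by members of $j$ are dummy nodes.

Finally, use the prohibitive length $d(s,t)+1$ for $B(x,x)$ when $x$ is white, and for new arcs from $(s)$ to all nodes. Clear denominators. ■

**Remarks.**

1. Dijkstra's algorithm takes $O(\nu^2n^k)$ steps on this network.
2. Let $k=1$, let $x,x'$ be black, and let $y$ be white. The sequence $(x,y,x')$ costs $\beta_0d(x,y)+\beta_0d(y,x')+\gamma_1d(x,x')$. In [13] it is represented by two arcs through the single node $y$. For general $m$, these cannot carry the last term.
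3. That term encodes minimum weight triangles. Take a tripartite graph with black parts $X,X'$ and white part $Y$, and let exactly one node fail. Put $d(s,x)=d(x',t)=0$, use the edge weights for $d(x,y)$ and $d(y,x')$, and let $d(x,x')$ be $n-1$ times the edge weight plus a large constant. Make all other arcs far longer. An optimal route $(s,x,y,x',t)$ then gives a lightest triangle. Splitting $Y$ into groups of size $\sqrt q$, the bound stated in [13] would solve this problem on $q$ vertices in $O(q^{2.5})$ steps, far below the known bounds.

## 3. THE SHORTEST PATH PROBLEM IN BLOCK NETWORKS

### 3.1. Introduction

Relative to a node potential, we approximate the blocks by pieces of a few Boolean matrices. A search of small radius can handle many such pieces together by matrix multiplication. Shortcuts then reduce the whole problem to searches of small radius.

Several ingredients come from earlier work:

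- Batching products with a common matrix, and locating entries by groups of columns, are used in [15].
- Lemma 4 adapts the pivot recursion of Fineman [8] and of Jambulapati, Liu and Sidford [14], extended to lengths by Cao, Fineman and Russell [4]. The antisymmetry argument of Lemma 3 comes from that line of work, and stopping the recursion early is related to the pruning in [2].
- Lemma 5 follows the smoothing idea of Rozhoň et al. [18]; see also [3].
- Lemma 6 uses Fredman's comparison of differences [10] with sampled reference indices, as in [5].
- Passing from approximate potentials to exact distances goes back to [11, 16].

We prove the versions that we need, since we cannot afford to read all the arcs even once.

### 3.2. Notation and Assumptions

We use two results without proof.

- Two $q\times q$ matrices of zeros and ones can be multiplied over the integers in $O(q^{2.38})$ steps [6].
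- The $(\min,+)$ product of two real $q\times q$ matrices can be computed in $O(q^{2.9929729})$ steps, using only additions, subtractions and comparisons on real numbers [7, Theorem 1.1].

We write the second bound as $O(q^{3-\delta})$ with $\delta=0.00702$. The proofs work for any valid $\delta\in(0,0.1]$, such as the value $0.002$ of [1]. For integer matrices, minimizing indices are obtained by encoding them in low-order digits. Apart from the internal workings of these two subroutines, all our numbers have $O(L+\log z)$ bits, with $L$ and $z$ as below.

Consider a block network with source $s$, with $N=O(K\nu)$ nodes, and with lengths $w$ of at most $L$ bits. Let $z$ satisfy

$$z\le\min(K,\nu^2),\qquad N\le z^{O(1)},$$

and suppose that there are $O(K\nu^2/\sqrt z)$ explicit arcs. We may assume that $z$ is large. "With high probability" means with failure probability at most $z^{-c}$, for any prescribed constant $c$. Let the integer $\ell=O(\log z)$ be a sufficiently large multiple of $\log z$. Put

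$$b=\lceil z^{0.365}\rceil,\quad \sigma=\lceil \nu z^{-0.113}\rceil,\quad \tau=\lceil z^{0.004}\rceil,\quad \lambda=2^{\lceil\sqrt{\log z}\,\rceil},\quad C=K\nu^2z^{-0.113}.$$

Then $b\le\sigma$ and $\nu/b\le\sigma$. Let $I$ be the least integer with $\lfloor\sigma/b\rfloor\lambda^{2I}\ge N$, and let $h=\lambda^I$. We have

$$1\le I=O(\sqrt{\log z}),\qquad h\le\sqrt K\,z^{0.239+o(1)}.\tag{2}$$

A *patterned network* on the same $N$ nodes has $A$ explicit arcs, $g\ge1$ Boolean $\nu\times\nu$ matrices called *patterns*, and some *bundles*. A bundle specifies a pattern $M$, a length, some rows attached to distinct nodes, and some columns attached to distinct nodes. It contains an arc of that length from the node of row $x$ to the node of column $y$ whenever $M(x,y)=1$. All lengths are positive integers. The total number $S$ of attached rows and columns must be $O(gK\nu)$.

A computation on such a network is *fast* if it takes $z^{o(1)}(A+gC)$ steps. Note that $N$ and $S\sigma$ are $O(gC)$. We write $d_G$ for distance in $G$.

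To *restrict* a network to a partition of its nodes is to delete all arcs between different classes. This splits each bundle without increasing $S$, and is fast. Reversing all arcs is also fast.

### 3.3. Searches of Small Radius

**Lemma 2.** *Let $G$ be a patterned network.*

*(a) Suppose that all bundles have length at least $\Delta$, and that $T\le\tau^2hz^{o(1)}$. Given labels $a(u)\in[0,\infty]$, put $F(v)=\min_u\{a(u)+d_G(u,v)\}$. A fast computation finds every $v$ with $F(v)\le T\Delta$, together with $F(v)$ and a minimizing $u$.*

*(b) A fast computation lists the arcs of any set of bundles in which each row gives at most $\sigma/b$ arcs.*

*Proof.* Divide the column indices into intervals of size $b$. We make two kinds of *requests* about a pattern $M$. The *table* of a column set $Y$ gives, for each row and each interval, the number of ones in columns of $Y$ in that interval. The *sum* of a row set is the sum of those rows of $M$.

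Any $b$ requests of the same kind and pattern are answered by $O((\nu/b)^2)$ products of $b\times b$ matrices, at cost $O(\nu^2b^{0.38})$. Hence $O(S/\sigma)$ requests, presented in $O(T)$ successive waves, cost

$$O\!\left(\Big(\frac{S}{\sigma b}+gT\Big)\nu^2b^{0.38}\right)\le gK\nu^2\left(z^{-0.1133+o(1)}+z^{-0.1143+o(1)}\right)=O(gC).\tag{3}$$

Here we used (2) and $\sqrt K\le K/\sqrt z$.

(a) Run Dijkstra's algorithm in rounds, settling in round $i$ the nodes with $i\Delta\le F(v)<(i+1)\Delta$. Explicit arcs are relaxed as usual. Bundle arcs offer labels of at least $(i+1)\Delta$, so they can wait until the end of the round. Each bundle then treats its newly settled rows in the order in which they were settled.

All arcs of a bundle have the same length, so a column needs only its first offer from that bundle. Call it *open* until it receives this offer, and *closed* afterwards. It suffices to find the open columns adjacent to each successive row.

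A bundle with at most $\sigma$ columns scans them, at cost $O(\sigma)$ per row. Any other bundle starts by requesting the table of its columns. It keeps the table of an earlier set of open columns, and the list of columns closed since then.

While that list has at most $\sigma$ members, we treat a row by subtracting their contributions from its line of the table. This costs $O(\sigma+\nu/b)=O(\sigma)$. We then scan the intervals with a positive count. Each scan costs $O(b)$ and closes a column.

Once the list has more than $\sigma$ members, we say that the bundle *overflows*. Divide its remaining rows of this round into consecutive groups of size at most $\sigma$, all but the last being full, and request the sum of each group. The sums identify, for each open column, the first group containing an adjacent row, if there is one. Scanning that group costs $O(\sigma)$ and closes the column. Then request a new table of the open columns and empty the list.

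There are at most $S/\sigma$ initial tables and at most $S/\sigma$ overflows. Each overflow causes one table request and at most one incomplete group. There are thus $O(S/\sigma)$ requests, in two waves per round, and (3) applies. The remaining work is $O(N+A+S\sigma)$ up to logarithmic factors. Minimizing nodes are passed along with the labels.

(b) Scan the bundles with at most $\sigma$ columns. For the others, request tables in one wave and scan the intervals with a positive count. Each row costs $O(\nu/b+b\cdot\sigma/b)=O(\sigma)$. ■

### 3.4. Shortcuts

**Lemma 3.** *Let "$x$ spares $u$" be a relation on a set $X$ of at most $N$ elements, such that no element spares itself and no two spare each other. Pick each element independently with probability $\min(1,\ell/q)$. With high probability, at most $q$ elements are spared by all picked elements.*

*Proof.* Call $u$ *exposed* if at least $q/2$ elements fail to spare it. An exposed element is spared by all picked elements with probability at most $e^{-\ell/2}$. Suppose that $r$ elements are not exposed. Among them there are at least $r^2/2$ ordered pairs $(x,u)$ in which $x$ does not spare $u$. Hence $r^2/2\le rq/2$, and $r\le q$. ■

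The next lemma lengthens the short bundles by adding explicit shortcuts, so that Lemma 2 reaches farther.

**Lemma 4.** *There is an integer $\mu=z^{o(1)}$ with the following property. Let $G$ be a patterned network whose bundles have length at least the positive integer $\Delta$. Put $\Delta'=\tau\Delta$ and $D=h\Delta'$. By a fast computation, one can add $z^{o(1)}gC$ explicit arcs and raise every bundle length below $\Delta'$ to $\Delta'$, so that with high probability the resulting network $G'$ satisfies*

$$d_G(u,v)\le d_{G'}(u,v)\le\mu\,(d_G(u,v)+D)\quad\text{for all }u,v.\tag{4}$$

*Proof. Construction.* For $0\le i\le I$, put

$$\rho_i=D/\lambda^i,\qquad N_i=\lfloor\sigma/b\rfloor\lambda^{2(I-i)}.$$

Starting with $G_0=G$, we form successive restrictions $G_i$, with distances $d_i$.

At level $i<I$, choose an integer $\rho$ uniformly from $[\rho_i,2\rho_i)$, and write $u\leadsto v$ when $d_i(u,v)\le\rho$. Independently, make each node a *pivot* with probability $\min(1,\ell/N_{i+1})$. For each pivot $x$ and node $v\ne x$, record the shortcut $(x,v)$ of length $d_i(x,v)$ if this is at most $3\rho_i$, and likewise $(v,x)$.

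The *signature* of $v$ states, for each pivot $x$, whether $x\leadsto v$ and whether $v\leadsto x$. If both hold for some pivot, $v$ forms a class by itself. The other nodes are classified by signature. Restricting $G_i$ to this partition gives $G_{i+1}$.

At level $I$, record all arcs of the bundles of $G_I$ of length at most $\Delta'=\rho_I$.

Repeat the whole construction $\ell$ times independently. The recorded arcs are the new explicit arcs of $G'$. The first inequality of (4) is immediate.

*Sizes of balls.* With high probability, for all $i$ and $v$,

$$|\{u:d_i(v,u)\le3\rho_i\}|\le N_i,\qquad|\{u:d_i(u,v)\le3\rho_i\}|\le N_i.\tag{5}$$

This is clear for $i=0$, and for singleton classes. Otherwise, consider level $i$, put $X=\{u:v\leadsto u\}$, and let $x$ spare $u$ when $u\leadsto x$ and $x\not\leadsto u$. Every pivot in $X$ spares $v$, and therefore every member of $X$ in the class of $v$. By Lemma 3, there are at most $N_{i+1}$ such members. Since $3\rho_{i+1}\le\rho$, this proves the first bound at level $i+1$. The second is symmetric.

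*Running time.* By the Chernoff bound, a fixed set of $q$ nodes contains, with high probability, at most

$$\ell+2\ell q/N_{i+1}\tag{6}$$

pivots of level $i$. Each ball in (5) thus contains at most $r=3\ell\lambda^2$ pivots.

Form $3r\ell$ random subsets of the pivots, including each pivot with probability $1/r$. Apply Lemma 2(a) from each subset, with zero labels and radius $3\rho_i\le3h\tau\Delta$, in both directions. With high probability, every pivot of every ball is the only member of some subset in that ball. We thus learn all the required distances, and there are $O(Nr)$ of them. Sorting the lists of related pivots gives the classes.

At level $I$, Lemma 2(b) applies by (5). The construction is therefore fast and records $z^{o(1)}(N+S\sigma)$ arcs.

*Cutting a path.* Fix an elementary path $P$ of $G$ of length at most $D$, and consider one repetition. At level $i$, we maintain disjoint subpaths of $P$ lying in $G_i$, called *pieces*. Initially $P$ is the only piece.

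Call an arc $(u,v)$ of $G_i$ *irregular* if, for some pivot $x$, either $x\leadsto u$ and $x\not\leadsto v$, or $v\leadsto x$ and $u\not\leadsto x$. To *cut* an arc is to remove it from its piece. We pass to level $i+1$ in three steps.

1. Cut all irregular arcs. Cut at most $D/\rho_i=\lambda^i$ further arcs, so that every piece has length at most $\rho_i$.
2. Call a piece *bridged* if some pivot $x$ satisfies $v\leadsto x$ and $x\leadsto v'$ for nodes $v,v'$ of the piece. Shortcuts through $x$ join its first node to its last, with total length at most $6\rho_i$. Discard all bridged pieces.
3. In the remaining pieces, cut the arcs whose ends lie in different classes.

For a given pivot and direction, an arc of length $a$ is irregular for at most $a$ values of $\rho$. By (5), only $N_i$ nodes can have this effect in each direction. The expected number of irregular arcs of $P$ is therefore at most $2\ell\lambda^2D/\rho_i$. By Markov's inequality, with probability at least $3/4-o(1)$, step 1 makes at most

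$$c_i=9I\ell\lambda^{i+2}$$

cuts at every level.

Let $n_i(Q)$ count the nodes at $d_i$-distance at most $2\rho_i$ to or from some node of a piece $Q$. Consider a piece $Q$ entering step 3, and put $y=n_i(Q)/N_{i+1}$. Applying (5) to its two ends gives $y\le2\lambda^2$.

Along $Q$, the statement $x\leadsto v$ can change only from false to true, and $v\leadsto x$ only from true to false. Since $Q$ is not bridged, each pivot causes at most one change, and none of its nodes was set aside as a class by itself. Thus the resulting pieces $Q'$ lie in distinct classes. By (6), their number is at most $2\ell(1+y)$. We claim that

$$\sum_{Q'}n_{i+1}(Q')\le N_{i+1}\min(y,2).\tag{7}$$

A node counted for $Q'$ lies in the class of $Q'$ and is also counted by $n_i(Q)$. This gives the bound $yN_{i+1}$.

For the other bound, let $X$ consist of the nodes $u$ with $u\leadsto v$ for some $v\in Q$, and let $e(u)$ be the first such $v$. Say that $x$ spares $u$ if

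$$u\not\leadsto x,\quad\text{and either }x\leadsto u\text{ or }e(u)\text{ strictly precedes }e(x).$$

This relation satisfies the hypothesis of Lemma 3. Suppose that $d_{i+1}(u,v)\le2\rho_{i+1}$ for some $v\in Q$. Then $u\leadsto v$, and $u$ and $v$ have the same signature. Let $x\in X$ be a pivot. As $Q$ is not bridged, $v\not\leadsto x$, so $u\not\leadsto x$. If also $x\not\leadsto u$, then $x\not\leadsto v$, so $v$, and hence $e(u)$, strictly precedes $e(x)$. Thus every pivot of $X$ spares $u$, and there are at most $N_{i+1}$ such nodes $u$. The opposite direction is symmetric, which proves (7).

The pieces depend on the pivots, but this causes no difficulty. Given $G_i$ and $\rho$, we apply (6) and Lemma 3 simultaneously to all the at most $N^2$ subpaths of $P$ lying in $G_i$.

*Counting pieces.* Give a piece at level $i$ the weight

$$1+\lambda\sqrt{\min(2,n_i(Q)/N_i)}\le2\lambda,$$

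and let $Z_i$ be the total weight before step 1. Each cut in step 1 adds at most $2\lambda$.

A piece entering step 3 has weight $1+\sqrt y$. By (7) and the Cauchy–Schwarz inequality, its parts have total weight at level $i+1$ at most

$$2\ell(1+y)+\lambda\sqrt{2\ell(1+y)\min(y,2)}\le2\ell(1+y)+\lambda\sqrt{6\ell y}\le6\ell\lambda(1+\sqrt y).$$

With $Y_i=Z_i+2\lambda c_i$, we obtain $Y_0\le20I\ell\lambda^3$ and $Y_{i+1}\le7\ell\lambda Y_i$. Hence

$$Y_i\le\Gamma\lambda^i,\qquad\text{where }\Gamma=20I\ell\lambda^3(7\ell)^I=z^{o(1)}.$$

Now follow $P$ in $G'$, replacing the bridged pieces by their shortcuts. At each level, these shortcuts cost at most $6\rho_iY_i\le6\Gamma D$. Each level cuts at most $c_i+Z_{i+1}\le2\Gamma h$ arcs, and each of them has grown by at most $\Delta'$. Every arc of a final piece is available at its original length. With probability at least $1/2$, one repetition therefore provides a walk of length at most $(1+8I\Gamma)D$.

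After $\ell$ repetitions, this holds with high probability for every pair at distance at most $D$. A path of any length $a$ splits into at most $a/D+1$ parts of length at most $D$, separated by at most $a/D$ single arcs. This gives (4) with $\mu=8I\Gamma+3$. ■

### 3.5. Approximate Potentials

A function $f$ is *feasible* for $G$ if $f(v)-f(u)\le d_G(u,v)$ for all $u,v$.

**Lemma 5.** *Let $G$ be a patterned network in which all distances from $s$ are at most $U\le z^{O(1)}$. For some $\chi=z^{o(1)}$, a fast computation finds, with high probability, a feasible $f$ with $f(s)=0$ and*

$$f(v)\ge d_G(s,v)/\chi-U/\tau\quad\text{for all }v.$$

*Proof.* Put $D_j=h\tau^j$, and let $J\ge0$ be the least integer with $U<\tau^2D_J$. Then $J=O(1)$ and $\sum_{j=1}^JD_j\le2U/\tau$.

Starting with $G^0=G$, apply Lemma 4 to obtain $G^1,\dots,G^J$. The bundles of $G^j$ have length at least $\tau^j$, and the distances $d^j$ satisfy

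$$d^j\le d^{j+1}\le\mu(d^j+D_{j+1}).$$

In particular, $d^J(s,v)\le2\mu^JU<2\mu^J\tau^2h\cdot\tau^J$. Lemma 2(a) therefore computes $f_J=d^J(s,\cdot)$, which is feasible for $G^J$.

Suppose that $f_{j+1}$ is feasible for $G^{j+1}$. Write $D=D_{j+1}$, put $a=f_{j+1}/(2\mu)$, and define

$$f_j(v)=\min_u\{a(u)+d^j(u,v)\}.$$

This function is feasible for $G^j$. Since $a(v)-a(u)\le(d^j(u,v)+D)/2$, we have

$$a-D/2\le f_j\le a,\tag{8}$$

and any minimizing $u$ satisfies $d^j(u,v)\le D$.

To compute $f_j$, consider a node $x$ on a shortest path from such a $u$ to $v$. Then $f_j(x)=f_j(v)-d^j(x,v)$. By (8), $a(x)$ lies in $[f_j(v)-D,\,f_j(v)+D/2]$.

Divide the real line into half-open intervals of length $4D$ in two ways, offset by $2D$. In one of the two divisions, all the values of $a$ along this path lie in one interval. For each division, restrict $G^j$ according to the interval containing $a(v)$. Apply Lemma 2(a) with $T=4h\tau$, measuring labels from the left ends of their intervals. After the left ends are added back, both results are upper bounds on $f_j(v)$, and the smaller is exact.

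Iterating (8) gives $f_J/(2\mu)^J-U/\tau\le f_0\le f_J/(2\mu)^J$. In particular $f_0(s)\le0$. Take $f=f_0-f_0(s)$, and let $\chi$ be $(2\mu)^J$ with $J$ replaced by its constant upper bound. ■

### 3.6. From Blocks to Patterns

Let $\Lambda$ be the number of distinct entries of $B$, and put

$$C^*=K\nu^2\min\{z^{-\delta/10},\ \Lambda z^{-0.113}\}.$$

For an integer potential $\pi$, the *reduced length* of an arc of the block network is $\bar w(u,v)=w(u,v)+\pi(u)-\pi(v)$. We abbreviate $\bar w(u_{jx},v_{jy})$ to $\bar w_j(x,y)$.

**Lemma 6.** *Suppose that all reduced lengths are positive, and let $1\le U\le z^{O(1)}$. In $z^{o(1)}C^*$ steps, one can construct with high probability a patterned network $G$ with $A+gC\le z^{o(1)}C^*$ such that:*

*(i) every arc of $G$ is parallel to an arc $e$ of the block network and has length at least $\bar w(e)$;*

*(ii) every arc $e$ with $\bar w(e)\le U$ has a parallel arc in $G$ of length at most $6\bar w(e)$.*

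*Proof.* Keep the explicit arcs, with their reduced lengths. Let $\theta$ range over the powers of two in $[1,2U)$. A *template* for $\theta$ is a pattern $M$ with vectors $\phi,\psi$ such that

$$0\le B(x,y)-\phi(x)-\psi(y)\le\theta\quad\text{whenever }M(x,y)=1.$$

Given a template and a block $j$, put $\phi_j(x)=\phi(x)+\pi(u_{jx})$ and $\psi_j(y)=\pi(v_{jy})-\psi(y)$. Then

$$\bar w_j(x,y)=[B(x,y)-\phi(x)-\psi(y)]+\phi_j(x)-\psi_j(y).\tag{9}$$

For each integer $i$, form a bundle with pattern $M$ and length $3\theta$. Its rows are those with $\phi_j(x)\in[i\theta,(i+1)\theta)$, and its columns are those with $\psi_j(y)\in[(i-1)\theta,(i+2)\theta)$. Omit empty bundles. This attaches at most $4\nu$ rows and columns per template and block.

By (9), these bundles satisfy (i). They also contain every arc of block $j$ with $M(x,y)=1$ and $\bar w_j(x,y)\le\theta$, since then $|\phi_j(x)-\psi_j(y)|\le\theta$. Property (ii) thus holds for a block arc if its position $(x,y)$ is covered by a template for the least $\theta\ge\bar w_j(x,y)$. We give two choices of templates and use the one with the smaller bound.

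*First choice.* For each entry $a$ of $B$ and each $\theta$, let $M$ mark the positions where $B=a$, with $\phi=a$ and $\psi=0$. All positions are covered, and $g=O(\Lambda\log z)$.

*Second choice.* Put $R=\lceil z^{0.1}\rceil$, and sample $2R\ell$ blocks uniformly and independently. For each sampled block $j'$ and each $\theta$, let $M$ mark the positions where $\bar w_{j'}\le\theta$, with $\phi(x)=-\pi(u_{j'x})$ and $\psi(y)=\pi(v_{j'y})$. Here $gC\le K\nu^2z^{-0.013+o(1)}$.

Call $j$ *exceptional* for $(x,y)$ if $\bar w_j(x,y)<\bar w_{j'}(x,y)$ for every sampled $j'$. Only exceptional arcs can lack a suitable template, and we add them explicitly with their reduced lengths.

With high probability, for every $(x,y)$, the sample meets the $\lfloor K/(2R)\rfloor+1$ blocks with the smallest values $\bar w_j(x,y)$, ties being broken by index. Each position then has at most $K/(2R)$ exceptional blocks, so $O(K\nu^2/R)$ arcs are added.

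To find them, partition the blocks at random into $\lceil K/R\rceil$ groups of size at most $R$. For each group and each $(x,y)$, find a block minimizing $\pi(u_{jx})-\pi(v_{jy})$, and test whether it is exceptional. For one group, this is a $\nu\times R$ by $R\times\nu$ $(\min,+)$ product. Cutting the products into squares of order $R$ gives the total cost $O(K\nu^2R^{-\delta})$.

With probability at least $1/2$, a given exceptional block is the only one for $(x,y)$ in its group, and it is then found. Thus $\ell$ repetitions find all exceptional arcs with high probability. ■

### 3.7. The Exact Procedure

**Theorem 2.** *Under the assumptions of Section 3.2, a Las Vegas algorithm finds a shortest path tree of a block network in $Lz^{o(1)}C^*$ expected steps.*

*Proof.* If $L>z$, Dijkstra's algorithm suffices, so assume $L\le z$. Replace $w$ by $Nw+1$. The lengths are now positive, and their shortest paths are shortest for the original lengths.

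We compute the distances for the lengths $\lfloor w/2^i\rfloor$, with $i$ decreasing to $0$ from a value at which all lengths vanish. There are $O(L+\log z)$ phases. In each phase, twice the previous distances form a potential $\pi_0$ with $\pi_0(s)=0$, nonnegative reduced lengths, and reduced distances from $s$ at most $N$.

Consider one phase, with lengths $w'$ and unknown distances $d'$. Start with the lengths $N^3w'+1$, the potential $\pi=N^3\pi_0$, and $U=2N^4$. We maintain that $\pi(s)=0$, that the reduced lengths are positive integers, and that the reduced distances $\bar d(v)$ from $s$ are at most $U$. Every change of lengths is applied to $B$ as a whole and does not increase $\Lambda$.

While $U\ge N^2$, construct $G$ by Lemma 6. Then $\bar d(v)\le d_G(s,v)\le6U$. Obtain $f$ from Lemma 5, with the bound $6U$, and put

$$f^*=\lfloor\max(0,f)/6\rfloor.$$

We have $0\le f^*\le U$. Every arc satisfies $f^*(v)-f^*(u)\le\bar w(u,v)$. This follows from property (ii) if $\bar w(u,v)\le U$, and from the range of $f^*$ otherwise.

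Add $f^*$ to $\pi$, and add $1$ to every arc length. The reduced lengths remain positive. For large $z$, the new reduced distance of $v$ is at most

$$\bar d(v)-f^*(v)+N\le\Big(1-\frac1{6\chi}\Big)U+\frac U\tau+N+1\le\Big(1-\frac1{12\chi}\Big)U.$$

Take the integer part of the last quantity as the new $U$.

After $r=O(\chi\log z)=z^{o(1)}$ iterations, we have $U<N^2$. The current distance $\pi(v)+\bar d(v)$ lies between $N^3d'(v)$ and $N^3d'(v)+(r+1)N$. Hence $d'(v)$ is the integer nearest to $\pi(v)/N^3$. A phase therefore costs $z^{o(1)}C^*$ steps, and with high probability all phases succeed.

It remains to verify the final candidate distances $F$ and to extract the tree. For each column node, compute $\min_x\{F(u_{jx})+B(x,y)\}$ and a minimizing $x$, by the cheaper of two methods:

- Use a $(\min,+)$ product, cut into squares of order $\lceil z^{0.1}\rceil$.
- Choose $\Delta$ larger than all values of $F$ and $B$. For each block and each entry $a$ of $B$, form a bundle of length $\Delta+a$ on the positions where $B=a$. Apply Lemma 2(a) to these bundles alone, with $T=3$, labels $F$ on the row nodes, and infinite labels elsewhere.

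After also scanning the explicit arcs, we can check that $F(s)=0$ and that $F(v)=\min_u\{F(u)+w(u,v)\}$ for $v\ne s$. With positive lengths, these equations characterize the distances, and minimizing arcs form a shortest path tree. We restart if the check fails or the time bound is exceeded. ■

Our main result follows.

**Theorem 3.** *Fix $k\ge1$ and put $\kappa=\min(k,2)$. Consider a node invariant PSPP with $n$ white nodes, $m\le n^{O(1)}$ black nodes, at most $k$ failures, and nonnegative integer lengths and rational probabilities of at most $L$ bits. Las Vegas algorithms find:*

*(a) an optimal route in $O(L(m+n)^2n^{k-0.0007\kappa})$ expected steps;*

*(b) an optimal route in $O(L\Lambda(m+n)^2n^{k-\kappa/9})$ expected steps, if the lengths take $\Lambda$ distinct values;*

*(c) for any $0<\eta\le1$, a route of expected length at most $1+\eta$ times the optimum in $O(L^2\eta^{-1}(m+n)^2n^{k-\kappa/9})$ expected steps.*

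*Proof.* The network of Lemma 1 satisfies the assumptions of Section 3.2 with $z=\min(K,n^2)=\Theta(n^\kappa)$. Theorem 2 gives (a) and (b), because the strict inequalities $\delta/10>0.0007$ and $0.113>1/9$ absorb the factors $z^{o(1)}$.

For (c), round each length down to its leading $\lceil\log_2(1/\eta)\rceil+1$ binary digits. The new lengths $\tilde d$ take $O(L/\eta)$ values and satisfy $\tilde d\le d\le(1+\eta)\tilde d$. By (1), the same inequalities hold for the expected length of every route. Apply (b) to $\tilde d$. ■

## 4. CONCLUSION AND DISCUSSION

For $m=O(n)$, polynomially bounded data and fixed $\eta$, the bounds for routes compare as follows, up to logarithmic factors.

| | Procedure of [13] | Exact | Within $1+\eta$ |
|---|---|---|---|
| $k=1$ | $n^3$ | $n^{2.9993}$ | $n^{2.889}$ |
| fixed $k\ge2$ | $n^{k+2}$ | $n^{k+1.9986}$ | $n^{k+1.778}$ |

The last column needs only ordinary fast matrix multiplication. For exact solutions with $k=1$, a fast $(\min,+)$ product cannot be avoided. By Remark 3 after Lemma 1 and the reductions of [19], a truly subcubic procedure for this case yields a truly subcubic $(\min,+)$ product for polynomially bounded integers. Section 3 proves the converse.

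Our procedures are randomized, their running times depend on the bit length of the data, and their constants make them of theoretical interest only. Jaillet's procedure is deterministic and accepts real lengths. We leave open whether its exponent can be lowered while keeping these two properties.
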